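\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}

\title{\textbf{Accelerated shuffled SARAH attains the optimal order-independent complexity without full gradients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shuffled-SARAH method of Beznosikov and Tak\'a\v{c} minimizes a $\mu$-strongly convex average of $n$ convex, $L$-smooth, $\delta$-similar functions. It works for every order of the data, stores $\calO(1)$ vectors and needs no full gradients. Its complexity is $\calO([n\kappa+n^2\delta/\mu]\log\frac1\varepsilon)$, where $\kappa=L/\mu$, and later variants reach $\calO(n\kappa\log\frac1\varepsilon)$. We keep these assumptions and features and reduce the complexity to
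$\calO([n+n\sqrt{\delta/\mu}+\sqrt\kappa]\log\frac1\varepsilon)$.
A second method is faster still when $\delta\ll\mu$. We also prove a matching lower bound for randomized methods with unlimited memory. The worst-case complexity over data orders is therefore
$\Theta\big(n+\big[\sqrt\kappa+n/\log(1+\sqrt{\mu/\delta})\big]\log\frac1\varepsilon\big)$.
\end{abstract}

\section{Introduction}

We study the finite-sum problem
\begin{equation}\label{prob}
\min_{w\in\R^d}\Big\{P(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\}
\end{equation}
with convex $L$-smooth terms $f_i$, $i\in[n]:=\{1,\dots,n\}$, and a $\mu$-strongly convex average $P$. We write $w^*$ for the solution, $P^*=P(w^*)$ and $\kappa=L/\mu$. In supervised learning, $f_i$ is the loss on the $i$-th batch of data. Batches drawn from one source have similar Hessians, and a parameter $\delta$ measures how much these Hessians differ (Assumption~\ref{ass}).

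A \emph{shuffling method} meets the terms in an order $i_1,i_2,\dots$ that consists of consecutive permutations of $[n]$, called epochs. At step $t$ it may query $f_{i_t}$ at no more than two points. We ask how many steps are needed when the guarantee must hold for every such order. Given a starting point $w_0$, we call $w$ an \emph{$\varepsilon$-solution} if
\[
P(w)-P^*\le\varepsilon\,\Gamma_0,\qquad \Gamma_0:=P(w_0)-P^*.
\]

\subsection{Brief Literature Review}

\paragraph{SARAH without full gradients.}
SARAH \cite{sarah} tracks the gradient along iterates $x_t$ by the recursion
\begin{equation}\label{eq:sarah}
v_t=v_{t-1}+\Delta_t,\qquad \Delta_t:=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_{t-1}),
\end{equation}
and periodically resets $v_t$ to a full gradient. Beznosikov and Tak\'a\v{c} \cite{bt} reset it instead to the average of the gradients seen in the last epoch. Their main theorem gives linear convergence for every order, with complexity $\calO([n\kappa+n^2\delta/\mu]\log\frac1\varepsilon)$. This is the result that we improve. Medyakov et al.\ \cite{nfg} obtained $\calO(n\kappa\log\frac1\varepsilon)$ for variants of SARAH and SVRG, stated for strongly convex terms. To our knowledge, that is the best earlier bound for shuffling methods with $\calO(d)$ memory and no full gradients.

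\paragraph{Shuffling and variance reduction.}
The usual orders are a fresh random permutation in each epoch (\textbf{RR}), one random permutation (\textbf{SO}) and the fixed cyclic order (\textbf{IG}). The linear rates proved for them in \cite{diag,avrg,dfinito,rrsvrg,adj} have complexity $n\kappa\log\frac1\varepsilon$ or more. If full gradients are allowed, one can also spend a whole epoch on each step of accelerated gradient descent (AGD) \cite{nesterov}, at a total cost of $\calO(n\sqrt\kappa\log\frac1\varepsilon)$. In all of these bounds $n$ multiplies a power of $\kappa$, even when $\delta=0$.

\paragraph{Similarity with free access to the terms.}
The closest rate to ours is that of the gradient sliding method of Kovalev et al.\ \cite{sliding}. For $\mu\le\delta\le L$ it makes $\calO([n\sqrt{\delta/\mu}+\sqrt\kappa]\log\frac1\varepsilon)$ calls. Each of its iterations needs two full gradients and about $\sqrt{L/\delta}$ successive calls of one fixed term. Under shuffling that term appears once per epoch, so running the method as it stands takes $n\sqrt\kappa\log\frac1\varepsilon$ steps. With independent sampling, full gradients and local proximal steps, the number of communications can be reduced to $\calO([n+n^{3/4}\sqrt{\delta/\mu}]\log\frac1\varepsilon)$ \cite{svrs}. Lower bounds for distributed models under similarity appear in \cite{as,svrs,wang}.

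Table~\ref{tab} collects the relevant rates.

\begin{table}[ht]
\centering\small
\caption{Calls of the terms $f_i$ for problem \eqref{prob}, without constants and the factor $\log\frac1\varepsilon$. Some earlier shuffling results need a particular order or strongly convex terms.}\label{tab}
\begin{tabular}{llccl}
\toprule
Access & Method & No full grad.? & Memory & Complexity\\
\midrule
Free & Katyusha \cite{katyusha} & no & $d$ & $n+\sqrt{n\kappa}$\\
 & Sliding \cite{sliding}, $\delta\ge\mu$ & no & $d$ & $n\sqrt{\delta/\mu}+\sqrt\kappa$\\
\midrule
Shuffling & AGD \cite{nesterov} & no & $d$ & $n\sqrt\kappa$\\
 & SVRG \cite{rrsvrg} & no & $d$ & $n\kappa^{3/2}$ ($n\kappa$ if $n\gtrsim\kappa$)\\
 & Adjusted SARAH \cite{adj} & no & $d$ & $n\kappa$\\
 & DIAG, Prox-DFinito \cite{diag,dfinito} & yes & $nd$ & $n\kappa$\\
 & AVRG \cite{avrg} & yes & $d$ & $n\kappa^2$\\
 & Shuffled-SARAH \cite{bt} & yes & $d$ & $n\kappa+n^2\delta/\mu$\\
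 & No Full Grad SVRG, SARAH \cite{nfg} & yes & $d$ & $n\kappa$\\
 & \textbf{Algorithm~\ref{alg1}} & yes & $d$ & $n+n\delta/\mu+\sqrt\kappa$\\
 & \textbf{Algorithm~\ref{alg3}} & yes & $d$ & $n+n\sqrt{\delta/\mu}+\sqrt\kappa$\\
 & \textbf{Lower bound}, IG, $\delta\ge\mu$ & either & any & $n+n\sqrt{\delta/\mu}+\sqrt\kappa$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution}

Our main result is a shuffling method with $\calO(d)$ memory and no full gradients that, under the assumptions of \cite{bt} and for every order, has complexity
\[
\calO\Big(\Big[n+n\sqrt{\delta/\mu}+\sqrt\kappa\Big]\log\frac1\varepsilon\Big)
\]
(Theorem~\ref{th2} and Corollary~\ref{cor2}). Up to constants, this is smaller than the bound for AGD by the factor $\min\{n,\sqrt{L/\delta},\sqrt\kappa\}$, and smaller than the bound of \cite{nfg} by a further factor $\sqrt\kappa$. For example, let $\kappa=n^2$ and $\delta=\mu$. The coefficient of $\log\frac1\varepsilon$ is then of order $n^3$ in \cite{bt,nfg}, $n^2$ for AGD, and $n$ here.

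We also give a single-loop method that is faster when $\delta\ll\mu$ (Theorem~\ref{th1}), and a lower bound (Theorem~\ref{th3}). Together, these results determine the complexity for the worst-case order up to absolute constants (Corollary~\ref{cor3}).

\section{\texttt{Transported-SARAH} and Its Acceleration}

\subsection{Keeping the Gradient Estimate Up to Date}

\paragraph{An intuition.}
Let $x_1,\dots,x_n$ be the iterates of one epoch. The estimate of \cite{bt} is
\begin{equation}\label{eq:g}
g=\frac1n\sum_{j=1}^n\nabla f_{i_j}(x_j).
\end{equation}
Its summands are out of date by the end of the epoch. The error $g-\nabla P(x_n)$ can be of order $L$ times the length of the path, even if all terms are equal. However, each difference $\Delta_j$ tells us how the gradient of \emph{every} term has changed, up to an error $\delta\|x_j-x_{j-1}\|$. We use it to carry the old summands to the current point.

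\paragraph{The transported average.}
At position $j$ of the epoch we set
\begin{equation}\label{eq:p}
p_j=\frac{j-1}{j}\,(p_{j-1}+\Delta_j)+\frac1j\,\nabla f_{i_j}(x_j).
\end{equation}
This needs no gradients beyond those in \eqref{eq:sarah}. It is the STORM recursion \cite{storm} with weight $1/j$, restarted in each epoch. STORM-type estimates were combined with acceleration in \cite{mu2}, and a table of old gradients was corrected by SARAH differences in \cite{sledge}, in both cases under independent sampling. The property we need is deterministic: after a complete permutation, $\|p_n-\nabla P(x_n)\|$ is at most $\delta/2$ times the length of the path (Lemma~\ref{lem:p}).

\paragraph{The single-loop algorithm.}
Algorithm~\ref{alg1} resets the SARAH estimate to $p_n$ after each epoch. It uses this estimate in a standard three-sequence form of Nesterov's method \cite{nesterov,tseng}.

\begin{algorithm}[ht]
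\caption{\texttt{Transported-SARAH}}\label{alg1}
\DontPrintSemicolon
\textbf{Input:} $\theta\in(0,1]$, point $w_0$, arbitrary estimate $v_0$\;
$x_0=z_0=w_0$, \ $v=v_0$, \ $p=0$\;
\For{$t=1,2,\dots$}{
 let $j\in[n]$ be the position of step $t$ in its epoch\;
 $x_t=(1-\theta)w_{t-1}+\theta z_{t-1}$\;
 $\Delta_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_{t-1})$, \quad $v_t=v+\Delta_t$\;
 $p=\frac{j-1}{j}(p+\Delta_t)+\frac1j\nabla f_{i_t}(x_t)$\;
 $z_t=(z_{t-1}+\theta x_t-\theta v_t/\mu)/(1+\theta)$\;
 $w_t=(1-\theta)w_{t-1}+\theta z_t$\;
 set $v=p$ if $j=n$, and $v=v_t$ otherwise\;
}
\end{algorithm}

\subsection{Accelerating Across Epochs}

\paragraph{An intuition.}
Algorithm~\ref{alg1} pays $n\delta/\mu$. To reach $n\sqrt{\delta/\mu}$ we add an outer accelerated proximal-point loop, in the spirit of \cite{ms,sliding}. Such a loop normally takes an exact gradient, or an approximate subgradient in the sense of convex analysis. The average \eqref{eq:g} is an object of the second kind. By convexity of the terms, it is the slope of the affine lower bound
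\begin{equation}\label{eq:ell}
\ell(x):=\frac1n\sum_{j=1}^n\big[f_{i_j}(x_j)+\ip{\nabla f_{i_j}(x_j)}{x-x_j}\big]\le P(x).
\end{equation}
Aggregated lower models of this type are familiar from MISO \cite{miso}. We therefore keep both averages: $p$ initializes the inner loop, and $g$ drives the outer one.

A second difficulty is that the error of \eqref{eq:sarah} grows with the length of the path. Our bound on the length of an accelerated trajectory has an extra factor $\log n$, but no such factor between steps $m$ and $2m$. So at the steps in
\[
\mathcal R:=\{\lceil n/2^j\rceil: j=0,1,2,\dots\}
\]
we take the gradient difference from the starting point instead of the previous iterate.

\paragraph{The accelerated algorithm.}
The procedure \texttt{Sweep} (Algorithm~\ref{alg2}) spends two epochs on $P+\frac\lambda2\|\cdot-y\|^2$. Each iteration of Algorithm~\ref{alg3} calls it twice. The first call starts from the old average $g_{k-1}$ and produces an up-to-date estimate. The second call starts from that estimate and produces the new point and the new average.

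\begin{algorithm}[ht]
\caption{\texttt{Sweep}$(x_0,v_0,y)$, with parameters $\eta$ and $\lambda$}\label{alg2}
\DontPrintSemicolon
$w_0=z_0=x_0$, \ $p=g=0$; \ let $i_1,\dots,i_{2n}$ denote the next two epochs\;
\For{$t=1,\dots,2n$}{
 $\theta_t=2/(t+1)$, \quad $a_t=\eta t$, \quad $x_t=(1-\theta_t)w_{t-1}+\theta_tz_{t-1}$\;
 set $t'=0$ if $t\in\mathcal R$, and $t'=t-1$ otherwise\;
 $\Delta_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_{t'})$, \quad $v_t=v_{t'}+\Delta_t$\;
 $z_t=(z_{t-1}-a_tv_t+a_t\lambda y)/(1+a_t\lambda)$\;
 $w_t=(1-\theta_t)w_{t-1}+\theta_tz_t$\;
 \If{$j:=t-n\ge1$}{
  $p=\frac{j-1}{j}(p+\Delta_t)+\frac1j\nabla f_{i_t}(x_t)$, \quad $g=g+\frac1n\nabla f_{i_t}(x_t)$\;
 }
}
\textbf{Return:} $(x_{2n},\,p,\,w_{2n},\,g)$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{Accelerated Transported-SARAH}}\label{alg3}
\DontPrintSemicolon
\textbf{Input:} step-size $\eta$, number of iterations $K$, point $W_0$, arbitrary estimate $g_0$\;
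$\lambda=1024/(\eta n^2)$, \quad $Z_0=W_0$\;
\For{$k=1,\dots,K$}{
 $y_k=\frac{k-1}{k+1}W_{k-1}+\frac2{k+1}Z_{k-1}$\;
 $(x,p,\cdot,\cdot)=\texttt{Sweep}(y_k,g_{k-1},y_k)$\;
 $(\cdot,\cdot,W_k,g_k)=\texttt{Sweep}(x,p,y_k)$\;
 $Z_k=Z_{k-1}-\frac{k}{4\lambda}g_k$\;
}
\textbf{Return:} $(W_K,g_K)$\;
\end{algorithm}

Both methods store $\calO(1)$ vectors and evaluate two gradients of the current term per step. Each iterate is passed to at most two terms, except that a starting point may be passed to $\calO(1+\log n)$ terms. The initial estimate need not approximate $\nabla P$. If it is exactly zero, the iterates stay at the starting point during the first epoch or sweep, which then amounts to one full gradient. No proof relies on this choice.

\section{Theoretical Analysis}\label{theory}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Logarithms are natural, and $1/0=\infty$. The following assumption is that of \cite{bt}.

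\begin{assumption}\label{ass}
Problem \eqref{prob} satisfies:
\begin{itemize}
\item[(i)] every $f_i$ is convex and twice differentiable, and $\nabla f_i$ is $L$-Lipschitz;
\item[(ii)] $P$ is $\mu$-strongly convex;
\item[(iii)] $\|\nabla^2f_i(w)-\nabla^2P(w)\|\le\delta/2$ for all $i\in[n]$ and $w\in\R^d$.
\end{itemize}
\end{assumption}

Part (i) implies part (iii) with $\delta=2L$. The upper bounds below are deterministic and hold for every sequence of permutations. All three theorems are proved in the appendices. We begin with the single-loop method.

\begin{theorem}\label{th1}
Let Assumption~\ref{ass} hold, and run Algorithm~\ref{alg1} with
\begin{equation}\label{eq:theta}
\theta\le\min\Big\{\sqrt{\frac\mu L},\ \frac3n\log\Big(1+\frac{\mu}{512\,\delta}\Big)\Big\}.
\end{equation}
Then for all $t\ge0$,
\[
P(w_t)-P^*\le\Big(1-\frac\theta8\Big)^{2(t-n)}\Big(6\Gamma_0+\frac{27L}{\mu^2}\|v_0\|^2\Big).
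\]
\end{theorem}

Since $\log(1+s/512)\ge\log(1+s)/512$ for $s\ge0$, we obtain the following count.

\begin{corollary}\label{cor1}
Let $\varepsilon\le1/2$ and $\|v_0\|^2\le\mu^2\Gamma_0/L$. With equality in \eqref{eq:theta}, Algorithm~\ref{alg1} finds an $\varepsilon$-solution in
\[
\calO\Big(n+\Big[\sqrt\kappa+\frac{n}{\log(1+\mu/\delta)}\Big]\log\frac1\varepsilon\Big)\quad\text{gradient calls.}
\]
\end{corollary}

The next theorem is our main result.

\begin{theorem}\label{th2}
Let Assumption~\ref{ass} hold, and run Algorithm~\ref{alg3} with
\begin{equation}\label{eq:eta}
\eta\le\min\Big\{\frac1{2L},\ \frac1{96n^2\delta}\Big\}.
\end{equation}
Put $E_k:=P(W_k)-P^*+\frac1{2\lambda}\|g_k\|^2$. Then for all $K\ge1$,
\begin{equation}\label{eq:main}
E_K\le\frac{4\lambda\|W_0-w^*\|^2+\|g_0\|^2/(3\lambda)}{K(K+1)}.
\end{equation}
In particular, $E_K\le E_0/2$ for $K=\lceil4\sqrt{\lambda/\mu}\,\rceil$.
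\end{theorem}

Equality in \eqref{eq:eta} gives $\lambda=\max\{2048L/n^2,\,98304\,\delta\}$. One run with the above $K$ then makes $8nK=\calO(n+\sqrt\kappa+n\sqrt{\delta/\mu})$ calls. Restarting from the output $(W_K,g_K)$ gives linear convergence.

\begin{corollary}\label{cor2}
Let $\varepsilon\le1/2$, $W_0=w_0$ and $\|g_0\|^2\le\lambda\Gamma_0$. With equality in \eqref{eq:eta} and a restart every $\lceil4\sqrt{\lambda/\mu}\,\rceil$ iterations, Algorithm~\ref{alg3} finds an $\varepsilon$-solution in
\[
\calO\Big(\Big[n+n\sqrt{\frac\delta\mu}+\sqrt{\frac L\mu}\,\Big]\log\frac1\varepsilon\Big)\quad\text{gradient calls.}
\]
\end{corollary}

In both corollaries, a larger initial estimate changes only the argument of the logarithm. The proof of \eqref{eq:main} does not use strong convexity. For a merely convex $P$ with a minimizer $w^*$, and for $\|g_0\|\le\lambda\|W_0-w^*\|$, it gives the error $\calO\big((\delta+L/n^2)\|W_0-w^*\|^2/K^2\big)$ after $4K$ epochs.

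We now show that Corollaries~\ref{cor1} and~\ref{cor2} together cannot be improved. In the next theorem the method may be randomized, use unlimited memory, query arbitrary points, and receive values as well as gradients. In particular, it may spend epochs on full gradients.

\begin{theorem}\label{th3}
Let $n\ge2$, $L\ge8\mu>0$, $0\le\delta\le L$ and $0<\varepsilon\le1/64$. Suppose that a shuffling method takes $T$ steps in the cyclic order $1,\dots,n,1,\dots,n,\dots$ from $w_0=0$. Suppose that it returns an $\varepsilon$-solution with probability at least $2/3$ on every problem, in every dimension, that satisfies Assumption~\ref{ass}. Then, for an absolute constant $c>0$,
\begin{equation}\label{eq:lower}
T\ge c\Big(n+\Big[\sqrt\kappa+\frac{n}{\log(1+\sqrt{\mu/\delta})}\Big]\log\frac1\varepsilon\Big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor3}
In the parameter range of Theorem~\ref{th3}, the right-hand side of \eqref{eq:lower} is, up to absolute constants, the optimal complexity of shuffling methods for the worst-case order.
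\end{corollary}

\begin{proof}
If $\delta\le\mu$, use Corollary~\ref{cor1} and $\mu/\delta\ge\sqrt{\mu/\delta}$. If $\delta\ge\mu$, use Corollary~\ref{cor2} and $1\le\sqrt{\delta/\mu}\le1/\log(1+\sqrt{\mu/\delta})$.
\end{proof}

\paragraph{RR, SO and IG.}
Our upper bounds cover all three rules, for every realization of the permutations. The lower bound concerns IG, and hence any guarantee that is independent of the order. We do not claim optimality for bounds in expectation over random permutations.

\paragraph{Choice of the batch size.}
Suppose that $N=nb$ samples are split into $n$ batches of size $b$, and assume the scaling $\delta=\calO(L/\sqrt b)$ discussed in \cite{bt}. Corollary~\ref{cor2} then gives $\calO([N+Nb^{-1/4}\sqrt\kappa+b\sqrt\kappa]\log\frac1\varepsilon)$ sample gradients. For $b$ of order $N^{4/5}$ this is $\calO([N+N^{4/5}\sqrt\kappa]\log\frac1\varepsilon)$. The bounds of \cite{bt,nfg} are at least of order $N\kappa\log\frac1\varepsilon$ for every $b$.

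\paragraph{Scope.}
Our rates are for modified algorithms, not for the original Shuffled-SARAH. The parameters require bounds on $L$, $\mu$ and $\delta$. The numerical constants are large and have not been optimized, and we report no experiments.

\appendix

\section{Proofs of the upper bounds}

Put $h_i=f_i-P$. By Assumption~\ref{ass}(iii),
\begin{equation}\label{eq:h}
\|\nabla h_i(x)-\nabla h_i(x')\|\le\tfrac\delta2\|x-x'\|,\qquad \sum_{i=1}^nh_i=0.
\end{equation}
Let $D(u,x)=P(u)-P(x)-\ip{\nabla P(x)}{u-x}\ge0$. We will use the identity
\begin{equation}\label{eq:three}
2\ip{z-z^+}{z^+-u}=\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2.
\end{equation}

\begin{lemma}\label{lem:p}
For any points $x_0,\dots,x_n$ and any permutation $(i_1,\dots,i_n)$, recursion \eqref{eq:p} gives
\[
\|p_n-\nabla P(x_n)\|\le\frac\delta2\sum_{j=1}^n\|x_j-x_{j-1}\|.
\]
\end{lemma}

\begin{proof}
The errors $e_j=p_j-\nabla P(x_j)$ satisfy
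\[
je_j=(j-1)e_{j-1}+(j-1)\big[\nabla h_{i_j}(x_j)-\nabla h_{i_j}(x_{j-1})\big]+\nabla h_{i_j}(x_j).
\]
Sum over $j$ and subtract $\sum_j\nabla h_{i_j}(x_0)=0$. By \eqref{eq:h},
\[
n\|e_n\|\le\frac\delta2\sum_{j=1}^n\big[(j-1)\|x_j-x_{j-1}\|+\|x_j-x_0\|\big].
\]
The claim follows because $\sum_j\|x_j-x_0\|\le\sum_j(n-j+1)\|x_j-x_{j-1}\|$.
\end{proof}

The next lemma is the standard one-step estimate for accelerated methods \cite{tseng}. When applying it, we carry the gradient errors through the potential as in \cite{slb}. In Algorithm~\ref{alg1} we set $\theta_t=\theta$.

\begin{lemma}\label{lem:step}
In Algorithms~\ref{alg1} and~\ref{alg2}, for every $u\in\R^d$ and $t\ge1$,
\begin{equation}\label{eq:step}
P(w_t)\le(1-\theta_t)P(w_{t-1})+\theta_t\big[P(u)-D(u,x_t)+\ip{\nabla P(x_t)}{z_t-u}\big]+\frac{L\theta_t^2}2\|z_t-z_{t-1}\|^2.
\end{equation}
Moreover, $x_1=x_0$, and for $t\ge2$,
\begin{equation}\label{eq:move}
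x_t-x_{t-1}=\theta_t(z_{t-1}-w_{t-1})+\theta_{t-1}(z_{t-1}-z_{t-2}).
\end{equation}
\end{lemma}

\begin{proof}
We have $x_t-w_{t-1}=\theta_t(z_{t-1}-w_{t-1})$ and $w_t-x_t=\theta_t(z_t-z_{t-1})$. These give $x_1=x_0$ and \eqref{eq:move}. Let $l(x)=P(x_t)+\ip{\nabla P(x_t)}{x-x_t}$. By smoothness,
\[
P(w_t)\le(1-\theta_t)l(w_{t-1})+\theta_tl(z_t)+\tfrac{L\theta_t^2}2\|z_t-z_{t-1}\|^2.
\]
Here $l(w_{t-1})\le P(w_{t-1})$, and $l(z_t)$ equals the square bracket in \eqref{eq:step}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th1}}]
Let $\xi_t=v_t-\nabla P(x_t)$, $\rho=1-\theta/8$, and
\[
V_t=P(w_t)-P^*+\frac{\mu(1+\theta)}2\|z_t-w^*\|^2,\qquad r_t=\sqrt{2V_t/\mu}.
\]
Both $w_t$ and $z_t$ lie within distance $r_t$ of $w^*$, and $V_0\le3\Gamma_0$.

\emph{One step.} The update of $z_t$ can be written as
$\theta\nabla P(x_t)=\mu(z_{t-1}-z_t)-\theta\mu(z_t-x_t)-\theta\xi_t$.
By strong convexity,
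\[
D(w^*,x_t)+\mu\ip{z_t-x_t}{z_t-w^*}\ge\tfrac\mu2\|z_t-w^*\|^2+\tfrac\mu2\|z_t-x_t\|^2.
\]
Substitute both into \eqref{eq:step} with $u=w^*$. Using \eqref{eq:three} and $L\theta^2\le\mu$, we get
\[
V_t\le(1-\theta)(P(w_{t-1})-P^*)+\frac\mu2\|z_{t-1}-w^*\|^2+\theta\|\xi_t\|r_t\le\frac{V_{t-1}}{1+\theta}+\theta\|\xi_t\|r_t.
\]
For $a,b\ge0$, the inequality $r^2\le a^2+br$ implies $r\le a+b$. Also $(1+\theta)^{-1/2}\le1-\theta/4$ on $[0,1]$. Hence
\begin{equation}\label{eq:r}
r_t\le(1-\theta/4)\,r_{t-1}+2\theta\|\xi_t\|/\mu.
\end{equation}

\emph{The induction step.} Suppose that $t>n$ or $v_0=\nabla P(w_0)$. We claim that, for any $M\ge0$,
\begin{equation}\label{eq:ind}
r_j\le M\rho^j\ \text{ for all }j<t\quad\Longrightarrow\quad r_t\le M\rho^t.
\end{equation}
Apply Lemma~\ref{lem:p} to the previous epoch, if there is one, and \eqref{eq:h} to the current epoch. This gives
\[
\|\xi_t\|\le\frac\delta2\sum_{j=\max\{2,\,t-2n+1\}}^t\|x_j-x_{j-1}\|.
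\]
By \eqref{eq:move}, $\|x_j-x_{j-1}\|\le4\theta M\rho^{j-2}$ for $2\le j\le t$. Therefore
\[
\|\xi_t\|\le2\delta\theta M\rho^{t-1}\frac{\rho^{-2n}-1}{1-\rho}=16\delta M\rho^{t-1}(\rho^{-2n}-1)\le\frac{\mu M\rho^{t-1}}{32}.
\]
The last step uses $\rho^{-2n}\le(1+\theta/7)^{2n}\le e^{n\theta/3}$ and \eqref{eq:theta}. Now \eqref{eq:r} proves \eqref{eq:ind}.

\emph{The first epoch.} Add the linear function $\ip{v_0-\nabla P(w_0)}{\cdot}$ to every term. The new problem satisfies Assumption~\ref{ass}, and $v_0$ is its exact gradient at $w_0$. The iterates with $t\le n$ do not change, because they depend only on $v_0$ and on gradient differences.

The new problem has initial gap at most $\|v_0\|^2/(2\mu)$, so its value of $r_0$ is at most $\sqrt3\|v_0\|/\mu$. Its minimizer is within $\|v_0\|/\mu$ of $w_0$. Applying \eqref{eq:ind} to it shows that $w_t$ and $z_t$ lie within $3\|v_0\|/\mu$ of $w_0$ for $t\le n$.

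We return to the original problem. Smoothness and $\|\nabla P(w_0)\|^2\le2L\Gamma_0$ give $P(w_t)-P^*\le2\Gamma_0+L\|w_t-w_0\|^2$. Also $\mu\|z_t-w^*\|^2\le4\Gamma_0+2\mu\|z_t-w_0\|^2$. Thus
\[
V_t\le\bar V:=6\Gamma_0+27L\|v_0\|^2/\mu^2\qquad\text{for }t\le n.
\]
Take $M=\rho^{-n}\sqrt{2\bar V/\mu}$. Then $r_t\le M\rho^t$ for $t\le n$, and \eqref{eq:ind} extends this to all $t$. Hence $V_t\le\rho^{2(t-n)}\bar V$.
\end{proof}

We turn to Algorithm~\ref{alg3}. The following lemma describes one sweep, whatever the quality of its initial estimate.

\begin{lemma}\label{lem:sweep}
Let \eqref{eq:eta} hold, let $\lambda=1024/(\eta n^2)$, and let $(x_{2n},p,w,g)=\texttt{Sweep}(x_0,v_0,y)$. Define
\[
e=v_0-\nabla P(x_0),\quad \psi(x)=\ip ex+\tfrac\lambda2\|x-y\|^2,\quad F=P+\psi,\quad u=\arg\min F,\quad R=\|x_0-u\|.
\]
Then:
\begin{itemize}
\item[(a)] $\|x_{2n}-x_0\|\le3R$ and $\|p-\nabla P(x_{2n})\|\le6\delta R$;
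\item[(b)] $\|g-\nabla P(u)\|\le\lambda R/20$;
\item[(c)] $P(x)\ge P(w)+\ip g{x-u}-\frac1{32}R\|\nabla P(u)\|-\frac1{1000}\lambda R^2$ for all $x\in\R^d$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $A_t=\sum_{j\le t}a_j=\eta t(t+1)/2$, so that $\theta_t=a_t/A_t$. Condition \eqref{eq:eta} gives
\begin{equation}\label{eq:par}
LA_t\theta_t^2\le1,\qquad 2\eta n^2\le A_{2n}\le3\eta n^2,\qquad \delta A_{2n}\le\tfrac1{32},\qquad \delta\le\tfrac{\lambda}{98304}.
\end{equation}

\emph{The potential.} Let $\xi_t=v_t-\nabla P(x_t)-e$. The update of $z_t$ is $z_t=z_{t-1}-a_tG_t$, where
\begin{equation}\label{eq:G}
G_t=\nabla P(x_t)+\nabla\psi(z_t)+\xi_t=\nabla P(x_t)-\nabla P(u)+\lambda(z_t-u)+\xi_t.
\end{equation}
Since $\psi$ is a convex quadratic,
\[
\psi(w_t)\le(1-\theta_t)\psi(w_{t-1})+\theta_t\big[\psi(u)+\ip{\nabla\psi(z_t)}{z_t-u}-\tfrac\lambda2\|z_t-u\|^2\big].
\]
Add this to \eqref{eq:step} and multiply by $A_t$. Apply \eqref{eq:three} to $a_t\ip{G_t}{z_t-u}$, use $LA_t\theta_t^2\le1$, and sum over the steps. As $A_0=0$, we obtain
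\begin{multline}\label{eq:pot}
A_t\big(F(w_t)-F(u)\big)+\sum_{j=1}^ta_j\Big[D(u,x_j)+\frac\lambda2\|z_j-u\|^2\Big]+\frac12\|z_t-u\|^2\\
\le\frac{R^2}2+\sum_{j=1}^ta_j\|\xi_j\|\,\|z_j-u\|.
\end{multline}

\emph{The iterates stay near $u$.} We prove by induction that
\begin{equation}\label{eq:ball}
\|z_t-u\|\le2R\quad\text{and}\quad\|\xi_t\|\le8\delta R\qquad(0\le t\le2n).
\end{equation}
This is clear for $t=0$. Suppose that it holds before step $t$. Then $w_0,\dots,w_{t-1}$ and $x_0,\dots,x_t$ are within $2R$ of $u$, being convex combinations of $z_0,\dots,z_{t-1}$. By \eqref{eq:move},
\begin{equation}\label{eq:short}
\|x_j-x_{j-1}\|\le4R(\theta_j+\theta_{j-1})\le16R/j\qquad(2\le j\le t).
\end{equation}
Let $m$ be the largest element of $\mathcal R$ with $m\le t$. The set $\mathcal R$ contains $1$ and $n$, and its consecutive elements differ by a factor of at most two. Hence $t\le2m$. The definition of $v_t$ gives
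\[
\xi_t=\nabla h_{i_m}(x_m)-\nabla h_{i_m}(x_0)+\sum_{j=m+1}^t\big[\nabla h_{i_j}(x_j)-\nabla h_{i_j}(x_{j-1})\big].
\]
Since $16\sum_{j=m+1}^{2m}1/j\le16\log2<12$, we get $\|\xi_t\|\le\frac\delta2(3R+12R)\le8\delta R$. If $M:=\|z_t-u\|$ exceeded $2R$, then \eqref{eq:pot} and \eqref{eq:par} would give
\[
M^2/2\le R^2/2+8\delta A_tRM\le R^2/2+RM/4<M^2/4,
\]
which is impossible. This proves \eqref{eq:ball}.

The first bound in (a) follows. The second follows from Lemma~\ref{lem:p} and \eqref{eq:short}, because the second epoch contains no element of $\mathcal R$.

\emph{Averages over the second epoch.} Write $\avg$ for the average over $t=n+1,\dots,2n$. By \eqref{eq:ball}, the right-hand side of \eqref{eq:pot} is at most $R^2/2+16\delta A_{2n}R^2\le R^2$. Take $t=2n$, divide by $\eta n^2=1024/\lambda$, and use $a_j\ge\eta n$ for $j>n$:
\begin{equation}\label{eq:avg}
2\big(F(w)-F(u)\big)+\avg D(u,x_t)+\frac\lambda2\avg\|z_t-u\|^2\le\frac{\lambda R^2}{1024}.
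\end{equation}
The function $F$ is $\lambda$-strongly convex, so \eqref{eq:avg} implies
\begin{equation}\label{eq:near}
\|w-u\|\le R/32,\qquad\|\avg z_t-u\|\le\sqrt2R/32.
\end{equation}
Summation by parts gives
\[
\sum_{t=n+1}^{2n}G_t=\frac{z_n-u}{a_{n+1}}-\frac{z_{2n}-u}{a_{2n}}-\sum_{t=n+1}^{2n-1}\Big(\frac1{a_t}-\frac1{a_{t+1}}\Big)(z_t-u).
\]
Hence $\|\avg G_t\|\le4R/(na_{n+1})\le\lambda R/256$. The epoch is a permutation, so
\[
\|g-\avg\nabla P(x_t)\|=\big\|\avg[\nabla h_{i_t}(x_t)-\nabla h_{i_t}(u)]\big\|\le\delta R.
\]
Averaging \eqref{eq:G} now proves (b):
\[
\|g-\nabla P(u)\|\le\Big(\frac1{256}+\frac{\sqrt2}{32}+\frac9{98304}\Big)\lambda R\le\frac{\lambda R}{20}.
\]

\emph{The lower model.} Let $\ell$ be the affine function \eqref{eq:ell} for the second epoch. Then $P(x)\ge\ell(u)+\ip g{x-u}$ for all $x$. By \eqref{eq:h}, the linearization error of $f_{i_t}$ at $u$ is at most
$D(u,x_t)+\frac\delta4\|u-x_t\|^2\le D(u,x_t)+\delta R^2$. Thus
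\[
\ell(u)\ge P(u)-\avg D(u,x_t)-\delta R^2.
\]
Since $\nabla F(u)=0$ and $\psi$ is convex, we have $D(w,u)\le F(w)-F(u)$. Thus
\[
P(w)\le P(u)+\|\nabla P(u)\|\,\|w-u\|+F(w)-F(u).
\]
By \eqref{eq:avg}, \eqref{eq:near} and \eqref{eq:par},
\[
P(w)-\ell(u)\le\tfrac1{32}R\|\nabla P(u)\|+\big(\tfrac1{1024}+\tfrac1{98304}\big)\lambda R^2.
\]
The last coefficient is less than $1/1000$, which proves (c).
\end{proof}

Two sweeps together behave like one gradient step on a function with smoothness of order $\lambda$.

\begin{lemma}\label{lem:stage}
Under \eqref{eq:eta}, for every iteration $k$ of Algorithm~\ref{alg3} and every $x\in\R^d$,
\[
P(x)\ge P(W_k)+\ip{g_k}{x-y_k}+\frac3{4\lambda}\|g_k\|^2-\frac1{6\lambda}\|g_{k-1}\|^2.
\]
\end{lemma}

\begin{proof}
Put $\gamma=\|g_k\|$ and $\gamma_-=\|g_{k-1}\|$. In the first sweep, the function $F$ of Lemma~\ref{lem:sweep} has gradient $g_{k-1}$ at the starting point $y_k$. The radius $R$ of that sweep is therefore at most $\gamma_-/\lambda$.

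From now on, $x_0$, $e$, $u$ and $R$ refer to the second sweep. Lemma~\ref{lem:sweep}(a), applied to the first sweep, gives
\[
\lambda\|x_0-y_k\|\le3\gamma_-,\qquad\|e\|\le6\delta\gamma_-/\lambda\le10^{-4}\gamma_-.
\]
Let $S=\lambda R$. Optimality of $u$ means that $\lambda(y_k-u)=\nabla P(u)+e$. Part (b) gives $\|\nabla P(u)\|\le\gamma+S/20$. Hence $S\le3\gamma_-+\gamma+S/20+\|e\|$, and so
\begin{equation}\label{eq:S}
S\le1.06\gamma+3.16\gamma_-,\qquad S^2\le11.2(\gamma^2+\gamma_-^2).
\end{equation}
Using parts (c) and (b), and then \eqref{eq:S}, we find
\begin{align*}
\lambda\big[P(x)-P(W_k)-\ip{g_k}{x-y_k}\big]
&\ge\ip{g_k}{\nabla P(u)+e}-\tfrac1{32}S\|\nabla P(u)\|-\tfrac1{1000}S^2\\
&\ge\gamma^2-10^{-4}\gamma\gamma_--0.082\,\gamma S-0.0026\,S^2\\
&\ge0.883\,\gamma^2-0.26\,\gamma\gamma_--0.03\,\gamma_-^2\\
&\ge0.753\,\gamma^2-0.16\,\gamma_-^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th2}}]
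Let $b_k=k/(4\lambda)$ and $B_k=k(k+1)/(8\lambda)=B_{k-1}+b_k$. Then $B_ky_k=B_{k-1}W_{k-1}+b_kZ_{k-1}$. Apply Lemma~\ref{lem:stage} at $x=W_{k-1}$ with weight $B_{k-1}$, and at $x=w^*$ with weight $b_k$. Adding the two inequalities gives
\[
B_k\Big(P(W_k)-P^*+\frac{3\|g_k\|^2}{4\lambda}\Big)\le B_{k-1}\big(P(W_{k-1})-P^*\big)+\frac{B_k\|g_{k-1}\|^2}{6\lambda}+b_k\ip{g_k}{Z_{k-1}-w^*}.
\]
The last term equals $\frac12\|Z_{k-1}-w^*\|^2-\frac12\|Z_k-w^*\|^2+\frac12b_k^2\|g_k\|^2$, and $\frac12b_k^2\le B_k/(4\lambda)$. Therefore
\[
B_kE_k+\frac12\|Z_k-w^*\|^2\le B_{k-1}\big(P(W_{k-1})-P^*\big)+\frac{B_k\|g_{k-1}\|^2}{6\lambda}+\frac12\|Z_{k-1}-w^*\|^2.
\]
For $k\ge2$ we have $B_k\le3B_{k-1}$, so the right-hand side is at most $B_{k-1}E_{k-1}+\frac12\|Z_{k-1}-w^*\|^2$. For $k=1$ it equals $\|g_0\|^2/(24\lambda^2)+\frac12\|W_0-w^*\|^2$. Chaining these inequalities proves \eqref{eq:main}.

By strong convexity, the numerator in \eqref{eq:main} is at most $\max\{8\lambda/\mu,2/3\}E_0$. For $K=\lceil4\sqrt{\lambda/\mu}\,\rceil$ the denominator is at least $\max\{16\lambda/\mu,2\}$. Hence $E_K\le E_0/2$.
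\end{proof}

\section{Proof of the lower bound}

We use Nesterov's chain \cite{nesterov}. We split its links by parity as in \cite{as}, and give each parity to half of the terms, as is also done in \cite{wang}. Random directions and links that are flat near zero are taken from \cite{ws}. We let the flat region widen with $\|x\|$, so that the queries need not be bounded.

\paragraph{The chain.}
Fix $\beta>0$ and an integer $k\ge1$. Define $q\in(0,1)$ by $\beta(1-q)^2=2\mu q$, put $\alpha=2\mu/(1-q)$, and choose $m>k$ with $q^{2(m-k)}\le1/2$. For orthonormal $u_1,\dots,u_m\in\R^d$, let
\[
c_j=u_j-u_{j+1}\quad(j<m),\qquad c_m=\sqrt{1-q}\,u_m.
\]
Let $\Psi$ be the even $C^2$ function with $\Psi(0)=\Psi'(0)=0$ and $\Psi''(s)=\min\{1,\max\{0,|s|-1\}\}$. For $\zeta\in(0,1]$, put $\varrho(x)=\zeta\sqrt{1+\|x\|^2}$ and
\begin{equation}\label{eq:hard}
\varphi_j(x)=\varrho(x)^2\,\Psi\Big(\frac{\ip{c_j}x}{\varrho(x)}\Big),\qquad
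P(x)=\mu\|x\|^2-\alpha\ip{u_1}x+\beta\sum_{j=1}^m\varphi_j(x).
\end{equation}
We call $\varphi_j$ the $j$-th link. It is nonnegative, and its value and gradient vanish when $|\ip{c_j}x|\le\varrho(x)$. Below, $o(1)$ denotes a quantity that tends to zero as $\zeta\to0$, uniformly in $d$ and $u_1,\dots,u_m$.

\begin{lemma}\label{lem:hard}
(a) The Hessians of $\beta\sum_{j\text{ odd}}\varphi_j$ and $\beta\sum_{j\text{ even}}\varphi_j$ are, uniformly in $x$, within $o(1)$ of symmetric matrices with spectrum in $[0,2\beta]$.

(b) For all sufficiently small $\zeta$, independently of $d$ and $u_1,\dots,u_m$, the following holds. If $|\ip{u_j}x|\le\varrho(x)/2$ for all $j>k$, then $P(x)-P^*>\frac18q^{2k}(P(0)-P^*)$.
\end{lemma}

\begin{proof}
Let $\Phi(\tau,r)=r^2\Psi(s)$ with $s=\tau/r$. Its derivatives are
\[
\Phi_{\tau\tau}=\Psi'',\quad\Phi_{\tau r}=\Psi'-s\Psi'',\quad\Phi_{rr}=2\Psi-2s\Psi'+s^2\Psi'',\quad\Phi_r=r(2\Psi-s\Psi').
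\]
We have $\Psi=0$ on $[-1,1]$ and $\Psi(s)=\frac12(|s|-\frac32)^2+\frac1{24}$ for $|s|\ge2$. It follows that, with absolute constants,
\[
\Phi_{\tau r},\ \Phi_{rr}=\calO(1),\qquad\Phi_r=\calO(|\tau|),\qquad\Phi-\tau^2/2=\calO(r|\tau|).
\]
Also $\|\nabla\varrho\|\le\zeta$, $\|\nabla^2\varrho(x)\|\le\zeta/\sqrt{1+\|x\|^2}$ and $\|c_j\|^2\le2$. With $s=\ip{c_j}x/\varrho(x)$, these bounds and the chain rule give
\begin{equation}\label{eq:approx}
\|\nabla^2\varphi_j(x)-\Psi''(s)c_jc_j^\top\|=\calO(\zeta),\qquad
\big|\varphi_j(x)-\tfrac12\ip{c_j}x^2\big|=\calO\big(\zeta(1+\|x\|^2)\big).
\end{equation}
The vectors $c_j$ of one parity are mutually orthogonal, and $0\le\Psi''\le1$. This proves (a).

For (b), let $Q$ be the quadratic obtained from $P$ by replacing each $\varphi_j$ with $\frac12\ip{c_j}x^2$. Substitution shows that $\nabla Q$ vanishes at $\sum_jq^{j-1}u_j$. Hence $Q(0)-\min Q=\alpha/2$, and
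\[
Q(x)-\min Q\ge\mu\sum_{j=k+1}^m\big(\ip{u_j}x-q^{j-1}\big)^2.
\]
By the choice of $m$,
\[
\mu\sum_{j=k+1}^mq^{2(j-1)}=\frac\alpha2\,q^{2k}\,\frac{1-q^{2(m-k)}}{1+q}\ge\frac\alpha2\cdot\frac{q^{2k}}4.
\]
Outside the ball $\|x\|\le\alpha/\mu$, both $P$ and $Q$ exceed their common value $0$ at the origin. So (b) holds there, and both minimizers lie in the ball. On the ball, $|P-Q|=o(1)$ by \eqref{eq:approx}, and $\varrho=o(1)$. Thus $P(0)-P^*=\alpha/2+o(1)$. Any $x$ in the ball that satisfies the hypothesis has $P(x)-P^*\ge\frac\alpha2\cdot\frac14q^{2k}-o(1)$. This proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th3}}]
\emph{One epoch is necessary.} In dimension one, take $f_i(x)=\mu x^2/2$ for $i<n$ and $f_n(x)=\mu x^2/2\pm nx$. If $T<n$, the law of the output $\hat w$ does not depend on the sign. For one of the signs, $P(\hat w)\ge P(0)$ with probability at least $1/2$. Hence $T\ge n$.

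\emph{Two instances.} We may assume that the method makes exactly two queries per step. Call them $X_1,\dots,X_{2T}$, and call the output $X_{2T+1}$. Both instances below have average \eqref{eq:hard}. Each comes with a nondecreasing sequence $k_0=0,k_1,\dots,k_{2T}$, and we take $k=k_{2T}$.

In instance A, let $\beta=L/8$, let $f_i=P$ for all $i$, and put $k_\nu=\nu$. Thus $k=2T$.

Instance B is needed only for $\delta>0$. Let $\beta=\delta/16$, $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and set
\[
f_i(x)=\mu\|x\|^2-\alpha\ip{u_1}x+
\begin{cases}
\frac n{n_1}\beta\sum_{j\text{ odd}}\varphi_j(x),&i\le n_1,\\[2pt]
\frac n{n_2}\beta\sum_{j\text{ even}}\varphi_j(x),&i>n_1.
\end{cases}
\]
The cyclic order splits into blocks of alternating lengths $n_1$ and $n_2$. The terms in block $l=1,2,\dots$ contain only links whose index has the parity of $l$. Put $k_\nu=l+1$ if query $\nu$ is made in block $l$. Then $k\le2\lceil T/n\rceil+1\le5T/n$.

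We check Assumption~\ref{ass} by Lemma~\ref{lem:hard}(a). Up to $o(1)$, the matrix $\nabla^2P-2\mu I$ has spectrum in $[0,4\beta]$. In instance B we have $n/n_1,n/n_2\le3$, so $\nabla^2f_i-2\mu I$ has spectrum in $[0,6\beta]$ up to $o(1)$. Hence $\|\nabla^2f_i-\nabla^2P\|\le3\delta/8+o(1)$. Since $2\mu\le L/4$ and $\delta\le L$, both instances satisfy Assumption~\ref{ass} for small $\zeta$. Fix such a $\zeta$ for which Lemma~\ref{lem:hard}(b) also holds.

\emph{Late directions stay hidden.} Let $u_1,\dots,u_m$ be a uniformly random orthonormal system. Consider a modified run in which query $\nu$ is answered after deleting all links of index at least $k_\nu$. That answer depends only on the query and on $u_1,\dots,u_{k_\nu}$. In the modified run, $X_\nu$ is therefore determined by the random seed of the method and by $u_1,\dots,u_{k_{\nu-1}}$.

Given these, each $u_j$ with $j>k_{\nu-1}$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. So the conditional mean of $\ip{u_j}{X_\nu}^2$ is at most $\|X_\nu\|^2/(d-m)$. By Markov's inequality and a union bound, the event
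\[
|\ip{u_j}{X_\nu}|\le\varrho(X_\nu)/2\qquad\text{for all }\nu\le2T+1\text{ and }j>k_{\nu-1}
\]
has probability at least $1-4m(2T+1)/(\zeta^2(d-m))$. Choose $d$ so large that this exceeds $1/2$.

On this event, every link of index greater than $k_{\nu-1}$ has zero value and gradient at $X_\nu$. In instance A this covers all deleted links. In instance B it covers all except possibly link $k_\nu=l+1$, which the current term does not contain. So all modified answers are true answers, and the true run coincides with the modified one.

\emph{Conclusion.} The method succeeds with probability at least $2/3$, so it succeeds on part of the above event. Lemma~\ref{lem:hard}(b), applied to the output, gives $\varepsilon>q^{2k}/8$. Since $\varepsilon\le1/64$, this implies $2k\log\frac1q\ge\frac12\log\frac1\varepsilon$. The definition of $q$ gives $q^{-1/2}-q^{1/2}=\sqrt{2\mu/\beta}$, so $\log\frac1q\le2\log(1+\sqrt{2\mu/\beta})$. Therefore
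\[
k\ge\frac{\log(1/\varepsilon)}{8\log(1+\sqrt{2\mu/\beta})}.
\]
In instance A the logarithm in the denominator is at most $4/\sqrt\kappa$. In instance B it is at most $6\log(1+\sqrt{\mu/\delta})$. We have shown that
\[
T\ge\max\Big\{n,\ \frac{\sqrt\kappa}{64}\log\frac1\varepsilon,\ \frac{n\log(1/\varepsilon)}{240\log(1+\sqrt{\mu/\delta})}\Big\},
\]
which gives \eqref{eq:lower} with $c=1/720$.
\end{proof}

\end{document}
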